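# THE PRICE OF SOLVER-FREE TRAINING: APPROXIMABILITY AND SAMPLE COMPLEXITY IN WELL-SPECIFIED DECISION-FOCUSED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solver-free decision-focused learning replaces the solver by something cheaper during training and uses it only at inference. We determine what this costs in data. We consider linear objectives over any compact feasible set in $\mathbb R^d$, bounded costs, and a class of $N$ models that contains the conditional mean. Training must return a model from the class. An *$\alpha$-solver* finds a feasible direction that attains a $1/\alpha$ fraction of the range of any objective, and it yields regret $O(\alpha\sqrt{\log N/n})$ from $n$ examples. Our main result is a converse for every feasible set and every training algorithm. Suppose an algorithm attains this rate at one sample size, with regret at most $1/(600d)$. Then its sensitivity to a single example is an $O(\alpha)$-solver, computable by one parallel round of calls and polynomial advice. For non-uniform polynomial-size training, with or without a polylogarithmic depth limit, the sample complexity at such inverse-polynomial accuracies $\varepsilon$ is therefore $\Theta(\alpha^2\log N/\varepsilon^2)$, where $\alpha$ is the best ratio available within the same budget. Solver calls on the training labels do not change this. The price is a constant factor for knapsack with a fixed number of constraints, uncapacitated facility location and the symmetric traveling salesman problem. It is $d^{1-\delta}$ for some integer programs unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, and never more than $O(d)$.

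## 1 INTRODUCTION

In contextual linear optimization, a model predicts a cost vector and a solver turns the prediction into a decision. Decision-focused learning trains the model for the quality of that decision. Standard methods such as SPO+ (Elmachtoub & Grigas, 2022) call the solver on every example at every step.

Several recent methods keep the solver out of the training loop. LAVA preprocesses the optimal solutions of the training labels (Berden et al., 2025). WISE reweights least squares (Wan & Liu, 2026). Central Path SPO learns a barrier-smoothed solution and converts it into a cost (Anonymous, 2027). The last two are consistent, but so is least squares, and their regret bounds contain geometric constants that can grow with the dimension. Central Path SPO is tested with 100 examples and up to 2500 variables, where these constants matter. This raises the question we study: *how much more data does training need when it cannot use the solver?*

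Existing theory analyzes particular procedures. El Balghiti et al. (2019) bound the generalization error of minimizing regret directly. Hu et al. (2022) show that, under correct specification and margin conditions, regression can converge faster in $n$, which suggests that the solver helps mainly under misspecification. Mandi et al. (2020) train with relaxations. Chandrasekaran & Jordan (2013) quantify the extra data that relaxations need in Gaussian denoising. None of these results limits what other efficient algorithms can do.

Lower bounds against all efficient algorithms usually assume average-case hardness (Berthet & Rigollet, 2013). Blanc et al. (2025) obtain them from NP-hardness for specially constructed concept classes. Tang et al. (2026) turn norm approximation algorithms into statistical tests. Our main reduction runs in the opposite direction, from learning to approximation, and applies to any given feasible set.

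**Our contribution.** We study bounded costs and finite, well-specified classes, and training returns a member of the class. Preprocessing the feasible set is free.

- In Section 3, we show that an $\alpha$-solver gives regret $O(\alpha\sqrt{\log N/n})$. Conversely, any training algorithm with this rate yields an $O(\alpha)$-solver once its regret is at most $1/(600d)$. Regret $1/400$ already suffices to approximate the range of the objective. The converse is our main result.
- In Sections 4.1 and 4.2, we obtain statistically optimal training without an exact solver for several NP-hard problems. We also show that weighted least squares, and Central Path SPO at fixed smoothing, asymptotically lose a factor of order $\sqrt d$ in regret even on a cube.
- In Section 4.3, we derive lower bounds for integer and linear programs from worst-case complexity assumptions.

## 2 PROBLEM FORMULATION AND NOTATION

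Let $\mathcal Z\subset\mathbb R^d$ be a compact feasible set, such as a polytope or the solutions of an integer program. We work in its affine hull, assumed to have positive dimension. Let $z^\star(c)$ be a measurable choice of minimizer of $c^\top z$ over $\mathcal Z$. Put $K=\operatorname{conv}(\mathcal Z-\mathcal Z)$ and define the *width*

$$\|c\|=\max_{z\in\mathcal Z}c^\top z-\min_{z\in\mathcal Z}c^\top z=\max_{y\in K}c^\top y. \tag{1}$$

This is a norm, and we write $B$ for its unit ball.

Contexts and costs $(X,C)$ have an unknown law with $C\in B$. Thus no realized cost separates two decisions by more than one. With $c_*(x)=\mathbb E[C\mid X=x]$, the regret of a model $f$ is

$$\mathcal E(f)=\mathbb E\big[c_*(X)^\top\big(z^\star(f(X))-z^\star(c_*(X))\big)\big]. \tag{2}$$

Let $\mathcal F$ be a class of $N\ge2$ models with values in $B$. A *trainer* is a possibly randomized algorithm that maps $n$ independent examples to a model in $\mathcal F$. It *has regret $\varepsilon$ on $\mathcal F$* if its expected regret is at most $\varepsilon$ for every law with $c_*\in\mathcal F$.

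Our lower bounds use one explicit linear class, with contexts $(j,u)\in[k]\times B$:

$$\mathcal F_k=\{f_\sigma:\sigma\in\{\pm1\}^k\},\qquad f_\sigma(j,u)=\sigma_j u. \tag{3}$$

Here $k=\log_2N$. For $k=1$, the trainer only has to choose between a model and its negative.

Algorithms may use *advice*, meaning polynomially many bits computed in advance without seeing the input. The analytic center and its Hessian are examples. We consider two budgets: circuits of polynomial size, and circuits of polynomial size and polylogarithmic depth. The first is expected to exclude integer programming solvers, and the second to exclude general LP solvers.

## 3 EXCHANGING SOLVER QUALITY FOR DATA

### 3.1 The framework

For $\alpha\ge1$, an **$\alpha$-solver** is a measurable map $a:\mathbb R^d\to K$ such that

$$c^\top a(c)\ge\|c\|/\alpha\qquad\text{for every }c. \tag{4}$$

Two exact solves give a $1$-solver. The requirement is much weaker than optimization: the output may be fractional, and neither of its endpoints needs to be nearly optimal.

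**Training.** Given an $\alpha$-solver, choose

$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \max_{g\in\mathcal F}\ \frac1n\sum_{i=1}^n\big(c_i-f(x_i)\big)^\top a\big(g(x_i)-f(x_i)\big). \tag{5}$$

Each rival $g$ tests the residuals of $f$ along a feasible direction on which the two models disagree. This adapts the minimum-distance method of Yatracos (1985) and Devroye & Lugosi (2001). It takes one parallel round of $nN^2$ calls to $a$.

**Inference.** Return $z^\star(\hat f(x))$. As in Central Path SPO, the exact solver appears only here. The approximation made during training therefore leaves no bias when the class is well specified.

### 3.2 Theoretical guarantees

**Theorem 1 (From solvers to trainers).** *Let $a$ be an $\alpha$-solver, and put $\Delta=\min_{f\in\mathcal F}\mathbb E\|f(X)-c_*(X)\|$. The trainer (5) satisfies*

$$\mathbb E\,\mathcal E(\hat f)\le10\,\alpha\sqrt{\frac{\ln N}{n}}+(2\alpha+1)\Delta. \tag{6}$$

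For comparison, no trainer has regret below $\min\{1/8,\sqrt{k/n}/23\}$ on $\mathcal F_k$, whatever its running time (Appendix B.2). The next theorem shows that the remaining factor $\alpha$ cannot be avoided by a better training algorithm.

**Theorem 2 (From trainers to solvers).** *Let $\mathcal Z$ be any compact feasible set. Suppose a trainer $\mathsf T$ using $n$ examples has regret $\varepsilon=\alpha\sqrt{k/n}$ on $\mathcal F_k$, where $\alpha\ge1$. There are deterministic algorithms with the following guarantees.*

*(a) If $\varepsilon\le1/(600d)$, the algorithm is a $1700\alpha$-solver. The labels in all its calls to $\mathsf T$ are independent of its input.*

*(b) If $\varepsilon\le1/400$, the algorithm maps each $c$ to a number between $\|c\|$ and $400\alpha\|c\|$.*

*Each algorithm uses elementary arithmetic and one parallel round of $O(n^2d^2\log^2(nd))$ calls to $\mathsf T$. Its advice consists of a basis, a few constants, and polynomially many datasets and random seeds, all depending on $\mathcal Z$ and $\mathsf T$.*

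The solver in part (a) is simple. To process a cost, insert a multiple of it as the context of one example in a stored dataset. Label that example first by a basis vector and then by its negative, and record how the output of $\mathsf T$ changes. Averaging over the stored datasets gives one coordinate of the answer.

The proof has three steps. An orthogonality argument finds a test with signal-to-noise ratio of order $n^{-1/2}$ that looks at only one example. The minimax theorem makes one test work for all costs and all noise laws. Finally, robustness to all noise laws forces that test to be almost linear in the label, with a coefficient vector that can be certified to lie in $K$ after rescaling.

The first step combines the hypercube construction of Assouad (1983) with the projection method of Hájek (1968). The second follows the minimax proof of the hard-core lemma (Impagliazzo, 1995). Marcussen et al. (2025) give a related description of efficient testing between product distributions. The third is a computational counterpart of the near-optimality of affine procedures (Donoho, 1994; Juditsky & Nemirovski, 2009).

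**Corollary 3 (Characterization).** *Let $(\mathcal Z_d)$ be rational polytopes or finite sets whose vertices have polynomial bit length. Let $1\le\alpha(d)\le\operatorname{poly}(d)$. Within either budget of Section 2, the following are equivalent.*

1. *There are $O(\alpha)$-solvers.*
2. *There are trainers with regret $O(\alpha\sqrt{\log N/n})$ for every $n$ and every finite class, given the labels and the table of predictions $f(x_i)$.*
3. *For some polynomially bounded $k(d)$ and $n(d)$, there are trainers on $\mathcal F_k$ with regret $\alpha'\sqrt{k/n}\le1/(600d)$, where $1\le\alpha'=O(\alpha)$.*

*The equivalence persists if the trainers also receive, for free, any polynomial-length function of the label sequence $(c_1,\dots,c_n)$.*

Suppose $\alpha$ is the best order of ratio available within a budget, and $N$ and $1/\varepsilon$ are polynomially bounded with $\varepsilon\le1/(600d)$. Then the worst-case number of examples needed within that budget is

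$$n=\Theta\big(\alpha^2\log N/\varepsilon^2\big). \tag{7}$$

The last sentence of the corollary covers cached optimal solutions, dual solutions and adjacent vertices of the labels. In this regime, such information cannot improve the worst-case rate.

Theorem 2 also holds for trainers that output an arbitrary predictor with $\mathbb E\|\hat c(X)-c_*(X)\|\le\varepsilon$, if each call includes one evaluation of the predictor (Appendix B.2). It therefore also limits efficient vector-valued regression in an arbitrary norm.

## 4 SPECIFIC PROBLEMS

### 4.1 When the price is small

Approximating the width can be much easier than optimizing. The following solvers use standard constructions.

**Proposition 4.** *The following $\alpha$-solvers exist.*

| Feasible set | $\alpha$ | Cost per call |
|---|---|---|
| Any compact set | $\sqrt d$ | One matrix–vector product |
| A set with a relaxation that enlarges widths by at most $\alpha$ | $\alpha$ | Two relaxed solves |
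| Knapsack with $r$ resource constraints | $2r$ | One sort |
| Uncapacitated facility location | $3$ | Linear time |
| Symmetric traveling salesman | $3$ | Polynomial time |
| Packing LP | $O(1)$ | Polylogarithmic depth |

For the last four rows, with $r$ fixed, Theorem 1 matches the information-theoretic bound up to a constant. An exact solver during training then offers no improvement in the worst-case well-specified rate.

### 4.2 Fixed smooth losses

Existing losses need not attain this rate. Central Path SPO scores a predicted cost $c'$ by

$$\ell(c',c)=c^\top z_\mu(c')+\mu R(z_\mu(c')),\qquad z_\mu(c')=\operatorname*{arg\,min}_z\{c'^\top z+\mu R(z)\}. \tag{8}$$

Here $R$ is a $C^2$ Legendre regularizer with positive-definite Hessian, such as the log barrier.

**Proposition 5.** *Let $\mathcal Z=[0,1]^d$ with $d\ge2$. Fix either a loss (8), including $R$ and $\mu$, or a least-squares loss with a positive-definite weight matrix. There is a sequence of well-specified two-model problems on which empirical risk minimization satisfies*

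$$\liminf_{n\to\infty}\sqrt n\;\mathbb E\,\mathcal E(\hat f)\ge\sqrt d/110.$$

On the cube, $a(c)=\operatorname{sign}(c)$ is a $1$-solver, so (5) has regret at most $9/\sqrt n$ on the same problems.

### 4.3 When the price is unavoidable

Theorem 2 converts hardness of approximating the width into a lower bound on data.

**Corollary 6 (Integer programs).** *For every $\delta\in(0,1)$ there are sets $\mathcal Z\subseteq\{0,1\}^d$, each the projection of a polynomial-size binary program, with the following property. Let $k$ and $1/\varepsilon$ be polynomially bounded, with $\varepsilon\le1/400$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-size family of trainers has regret $\varepsilon$ on $\mathcal F_k$ using $d^{1-\delta}k/\varepsilon^2$ examples.*

By Theorem 1, $O(k/\varepsilon^2)$ examples suffice with an exact solver. With only a fixed ellipsoid, $O(dk/\varepsilon^2)$ suffice.

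**Corollary 7 (Linear programs).** *Assume that some language in $\mathsf P$ has no circuits of quasi-polynomial size and polylogarithmic depth. Then there are LPs, of description length $D$, with the following property. For polynomially bounded $n$ and $1\le\alpha\le\operatorname{polylog}D$, no family of trainers of polynomial size and polylogarithmic depth has regret $\alpha/\sqrt n\le1/400$ on $\mathcal F_1$.*

## 5 CONCLUSION

For finite well-specified classes and small target regret, the data needed for efficient training is governed by how well the width of an objective can be approximated. This gives a concrete design goal for solver-free methods: find a cheap feasible direction that captures a constant fraction of the width.

The results have limits. They concern worst-case noise, and the reduction is non-uniform. At constant regret, we recover the value of the width but not a direction. We do not cover predictors outside the class that have only a regret guarantee, since these could use the inference solver to perform part of the training. Finally, (5) enumerates pairs of models. We have not shown that gradient methods can optimize it over neural networks, and we report no experiments.

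## A MATHEMATICAL SETTING

**Coordinates.** Choose $d$ vectors in $\mathcal Z-\mathcal Z$ that maximize the absolute determinant, and take them as the basis $e_1,\dots,e_d$ of decision space. Transform costs dually. By Cramer's rule, $\{\pm e_l\}\subseteq K\subseteq[-1,1]^d$. Hence

$$\|c\|_\infty\le\|c\|\le\|c\|_1\le d\|c\|. \tag{9}$$

We use these coordinates in Appendices B.2–B.4. The basis is part of the advice. It has polynomial bit length whenever the vertices of $\mathcal Z$ do. Since $K$ is compact, convex and symmetric, $y\in K$ if and only if $y^\top w\le1$ for all $w\in B$.

**Computation.** Circuits take rational inputs, and their size is polynomial in $d$ and the input length. A trainer returns some output on every input, even one that violates its assumptions. Iterated addition, multiplication, division and comparison all fit within both budgets.

## B THEORETICAL RESULTS AND PROOFS

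### B.1 Proof of Theorem 1

Let $S(f)$ be the inner maximum in (5). Let $\Xi$ be the largest absolute deviation of the $N^2$ empirical averages in (5) from their expectations. Each summand lies in $[-2,2]$, so Hoeffding's lemma gives

$$\mathbb E\,\Xi\le\sqrt{8\ln(2N^2)/n}\le5\sqrt{\ln N/n}.$$

Let $f_0$ attain $\Delta$. Since $a$ takes values in $K$, we have $S(f_0)\le\Delta+\Xi$. Taking $g=f_0$ in $S(\hat f)$ and using (4),

$$S(\hat f)\ge\mathbb E_X\big[(c_*-\hat f)^\top a(f_0-\hat f)\big]-\Xi\ge\frac{\mathbb E_X\|f_0-\hat f\|}{\alpha}-\Delta-\Xi.$$

As $S(\hat f)\le S(f_0)$, it follows that $\mathbb E_X\|c_*-\hat f\|\le(2\alpha+1)\Delta+2\alpha\Xi$. Finally, for any $c$ and $c'$,

$$c^\top(z^\star(c')-z^\star(c))\le(c-c')^\top(z^\star(c')-z^\star(c))\le\|c-c'\|.$$

Taking expectations proves (6). □

### B.2 A Test That Uses One Example

Fix a trainer with regret $\varepsilon>0$ on $\mathcal F_k$. Denote its output by $\hat\sigma\in\{\pm1\}^k$, and put $\lambda=\sqrt{k/n}$. Let $\mathcal G\subset B$ be finite and symmetric. Let $\mathcal M$ be the set of laws $Q$ of pairs $(V,C)\in\mathcal G^2$ with $\mathbb E[C\mid V]=V$. This is a nonempty compact convex set.

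A *probe* is specified by the following data:

- an index $j\in[k]$ and a position $i\in[n]$;
- a power of two $\eta\in[4\varepsilon,1/2]$;
- the other $n-1$ examples, each of the form $((j',\eta v'),c')$ with $v',c'\in\mathcal G$;
- the random seed of the trainer.

Write $\hat\sigma_j(v,c)$ for the $j$-th output when example $i$ is $((j,\eta v),c)$. The probe is the function

$$\pi(v,c)=\tfrac12\big[\hat\sigma_j(v,c)-\hat\sigma_j(v,-c)\big]. \tag{10}$$

We also count the zero function as a probe. Probes are odd in $c$ and take values in $\{-1,0,1\}$, so only finitely many distinct probes exist on $\mathcal G^2$.

**Lemma B.1.** *Let $Q\in\mathcal M$ and $m=\mathbb E_Q\|V\|\ge8\varepsilon$. Some convex combination $h$ of probes satisfies*

$$\mathbb E_Q\,h\ge\frac{\lambda^2m}{16\varepsilon},\qquad\mathbb E_Q\,h^2\le2\lambda^2. \tag{11}$$

*Proof.* Choose a power of two $\eta$ with $4\varepsilon\le\eta m<8\varepsilon$. Since $8\varepsilon\le m\le1$, we can take $\eta\in[4\varepsilon,1/2]$.

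For $t\in[-\eta,\eta]^k$, define a law $P_t$ of examples as follows. Draw $J$ uniformly from $[k]$ and a sign $S$ with $\mathbb E[S\mid J]=t_J$. Independently draw $(V,C)\sim Q$. Output the context $(J,\eta V)$ with label $SC$. The conditional mean of the label is $t_JV$, so $P_{\eta\sigma}$ has conditional mean $f_\sigma$.

Predicting $-u$ when the mean is $u$ has regret exactly $\|u\|$. The trainer's guarantee therefore gives, for every $\sigma$,

$$\frac1k\sum_{j=1}^k\Pr_{P_{\eta\sigma}}(\hat\sigma_j\ne\sigma_j)\le\frac{\varepsilon}{\eta m}\le\frac14. \tag{12}$$

Average over $\sigma$. We obtain an index $j$ and values of the other signs for which the two error probabilities, at $\sigma_j=1$ and at $\sigma_j=-1$, sum to at most $1/2$. Fix the other coordinates of $t$ accordingly, and let $F(\tau)=\mathbb E\,\hat\sigma_j$ when $t_j=\tau$. Then $F$ is a polynomial and $F(\eta)-F(-\eta)\ge1$. Fix $\tau\in(-\eta,\eta)$ with $F'(\tau)\ge1/(2\eta)$.

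At this $\tau$, let $g_i(\omega)$ be the expectation of $\hat\sigma_j-F(\tau)$ when example $i$ is set to $\omega$. The variables $g_i(\omega_i)$ are independent and centered. They are orthogonal projections of $\hat\sigma_j-F(\tau)$, so Bessel's inequality gives

$$\sum_{i=1}^n\mathbb E\,g_i(\omega_i)^2\le\operatorname{Var}(\hat\sigma_j)\le1. \tag{13}$$

Put $h_i(v,c)=\frac12\big[g_i((j,\eta v),c)-g_i((j,\eta v),-c)\big]$. This is a convex combination of probes.

Let $Q^\pm$ be the law of $((j,\eta V),\pm C)$. The part of $P_t$ with $J=j$ equals

$$\frac{1+\tau}{2k}\,Q^++\frac{1-\tau}{2k}\,Q^-,$$

and the rest of $P_t$ does not depend on $\tau$. The product rule yields

$$F'(\tau)=\frac1k\sum_{i=1}^n\mathbb E_Q\,h_i.$$

Both weights in the preceding mixture are at least $1/(4k)$. Using $x^2+y^2\ge(x-y)^2/2$, we get $\mathbb E\,g_i^2\ge\mathbb E_Q\,h_i^2/(2k)$.

Now set $h=\frac1n\sum_ih_i$. Then

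$$\mathbb E_Q\,h=\lambda^2F'(\tau)\ge\frac{\lambda^2}{2\eta}\ge\frac{\lambda^2m}{16\varepsilon}.$$

By Jensen's inequality and (13), $\mathbb E_Q\,h^2\le\frac1n\sum_i\mathbb E_Q\,h_i^2\le2k/n$. □

**The information-theoretic bound.** If $\varepsilon\le1/8$, take $V=C=e_1$, so that $m=1$. Then (11) gives $\lambda^2/(16\varepsilon)\le\sqrt2\,\lambda$, and hence $\varepsilon\ge\lambda/23$.

**Predictors outside the class.** Suppose instead that the trainer returns a predictor with $\mathbb E\|\hat c(X)-c_*(X)\|\le\varepsilon$. Draw $v'$ with probability $Q(V=v')\|v'\|/m$, and choose $y'\in\mathcal Z-\mathcal Z$ with $y'^\top v'=\|v'\|$. Define $\hat\sigma_j$ as the sign of $y'^\top\hat c(j,\eta v')$, breaking ties by $+1$. A wrong sign implies prediction error at least $\eta\|v'\|$ at that context, so (12) still holds. Store $(v',y')$ with the seed of each probe. The rest of the proof of Theorem 2 is unchanged.

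### B.3 One Test for All Costs and Noise Laws

Assume now that $\varepsilon=\alpha\lambda\le1/400$ with $\alpha\ge1$. Let $\beta$ be the largest power of two not exceeding $\lambda/(32d)$, and take

$$\mathcal G=B\cap\beta\mathbb Z^d.$$

This set contains $0$ and every $\pm e_l$. By (9), $\ln|\mathcal G|=O(d\log(nd))$. Rounding a vector to $\beta\mathbb Z^d$ changes it by at most $\lambda/32$, both in $\ell_1$ norm and in width.

**Lemma B.2.** *There are $M=O(n^2d\log(nd))$ probes such that $\psi=\frac1{2\lambda M}\sum_{s=1}^M\pi_s$ has the following property. For every $v\in\mathcal G$ and every distribution $q$ on $\mathcal G$ with mean $v$,*

$$\mathbb E_{C\sim q}\big[\psi(v,C)-\lambda\psi(v,C)^2\big]\ge\frac{\|v\|}{32\alpha}-\lambda. \tag{14}$$

*Proof.* Let $\Psi$ be the convex hull of the probes, multiplied by $1/(2\lambda)$. For $\psi\in\Psi$ and $Q\in\mathcal M$, define

$$U(\psi,Q)=\mathbb E_Q\Big[\psi-\lambda\psi^2-\frac{\|V\|}{32\alpha}\Big].$$

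Every $Q$ admits a $\psi$ with $U(\psi,Q)\ge-\lambda/2$. If $m<8\varepsilon$, take $\psi=0$. Otherwise take $\psi=h/(2\lambda)$ from Lemma B.1, for which $\mathbb E_Q\psi\ge m/(32\alpha)$ and $\mathbb E_Q\psi^2\le1/2$.

The function $U$ is continuous, concave in $\psi$ and linear in $Q$. Both domains are compact, convex and finite-dimensional. By the minimax theorem, a single $\psi^\circ\in\Psi$ has $U(\psi^\circ,Q)\ge-\lambda/2$ for all $Q$.

Draw $M$ probes independently from the mixture defining $\psi^\circ$, and form $\psi$ from them. Hoeffding's inequality and a union bound give

$$\Pr\Big(\max_{\mathcal G^2}|\psi-\psi^\circ|>\lambda/4\Big)\le2|\mathcal G|^2e^{-M\lambda^4/8}.$$

This is below one for $M$ of the stated order. Fix a successful draw. The map $x\mapsto x-\lambda x^2$ is $2$-Lipschitz for $|x|\le1/(2\lambda)$, so $U(\psi,Q)\ge-\lambda$ for all $Q$. Taking $V=v$ and $C\sim q$ proves (14). □

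The $M$ probes are the advice. Evaluating $\psi$ at one point takes $2M$ parallel calls to the trainer.

### B.4 Proof of Theorem 2

Both algorithms return zero on input $c=0$. Assume below that $c\ne0$.

#### B.4.1 Extracting a Feasible Direction

Suppose $\varepsilon\le1/(600d)$. Fix $v\in\mathcal G$ with $\|v\|_1\le1/4$. Define

$$y_l=\psi(v,e_l)\quad(l\in[d]),\qquad s=y^\top v,\qquad\rho=1+s/\lambda.$$

We show that $s$ certifies how far $y$ must be scaled to lie in $K$.

For $\|u\|_1\le1$, let $q_u$ put mass $|u_l|$ on $\operatorname{sign}(u_l)e_l$ and the remaining mass on $0$. Its mean is $u$. Since $\psi$ is odd in its second argument, $\mathbb E_{q_u}\psi(v,C)=y^\top u$. We apply (14) to three distributions, each with mean $v$.

*Signal.* Taking $q=q_v$ gives

$$s\ge\frac{\|v\|}{32\alpha}-\lambda. \tag{15}$$

In particular, $\rho\ge0$.

*Size.* Let $w\in\mathcal G$, and take $q=\frac14\delta_w+\frac14\delta_{-w}+\frac12q_{2v}$. Then $\mathbb E_q\psi=s$ and $\mathbb E_q\psi^2\ge\psi(v,w)^2/2$. Hence

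$$|\psi(v,w)|\le\sqrt{2\rho}\le\rho+\tfrac12. \tag{16}$$

*Linearity.* Put $\theta=1/(4d)$. By (9), $\|v-\theta w\|_1\le1/2\le1-\theta$. We may therefore take

$$q=\theta\delta_w+(1-\theta)\,q_{(v-\theta w)/(1-\theta)}.$$

This gives $s+\theta\big(\psi(v,w)-y^\top w\big)\ge-\lambda$. Since $4d\lambda\le1$,

$$y^\top w\le\psi(v,w)+4d\lambda\rho\le2\rho+\tfrac12. \tag{17}$$

To pass from $\mathcal G$ to $B$, let $w$ maximize $y^\top w$ over $B$, and round $\frac34w$ to a grid point $w'$. Then $w'\in\mathcal G$ and $\|w-w'\|\le1/2$. Thus $y^\top w\le y^\top w'+\frac12y^\top w$, and (17) gives $y^\top w\le4\rho+1$. We conclude that

$$a_0(v):=\frac{y}{4s/\lambda+5}\in K. \tag{18}$$

This holds for every $v\in\mathcal G$ with $\|v\|_1\le1/4$, however small its width. If also $\|v\|\ge64\varepsilon$, then (15) gives $s\ge\lambda$, so

$$v^\top a_0(v)\ge\lambda/9. \tag{19}$$

#### B.4.2 Proof of Part (a)

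For each integer $i$ with $65\varepsilon\le2^i\le130d\varepsilon$, put $t_i=2^i/\|c\|_1$ and round $t_ic$ to a grid point $v_i$. Each satisfies

$$\|v_i\|_1\le130d\varepsilon+\lambda/32\le1/4.$$

Thus every $a_0(v_i)$ lies in $K$. Return the one with the largest inner product with $c$.

By (9), some index has $65\varepsilon\le\|t_ic\|<130\varepsilon$. For this index, $\|v_i\|\ge64\varepsilon$, and (19) yields

$$c^\top a_0(v_i)\ge\frac1{t_i}\Big(\frac\lambda9-\frac\lambda{32}\Big)\ge\frac{\lambda}{13t_i}\ge\frac{\|c\|}{1690\alpha}.$$

Because $\lambda^2$ is rational, the only possibly irrational quantity in (18) is an overall factor $1/(2\lambda)$. Rounding it down by at most $0.1\%$ preserves feasibility and gives ratio $1700\alpha$.

There are $O(\log(2d))$ scales, each requiring $2dM$ calls, and all calls can run in parallel. In every call, the inserted label is $\pm e_l$ and all other labels are stored. The labels are therefore independent of $c$. □

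#### B.4.3 Proof of Part (b)

Now assume only $\varepsilon\le1/400$. We claim that, for $v\in\mathcal G$,

$$\|v\|\ge192\varepsilon\ \Longrightarrow\ \psi(v,v)\ge5\lambda,\qquad\quad\|v\|\le\lambda\ \Longrightarrow\ \psi(v,v)<5\lambda. \tag{20}$$

The first implication is (14) with $q=\delta_v$.

For the second, put $L=\lfloor1/\lambda\rfloor$. Then $Lv\in\mathcal G$, $L\ge400$ and $\lambda L\ge0.9$. The distribution

$$q=\tfrac12\delta_{-v}+\Big(\frac14+\frac3{4L}\Big)\delta_{Lv}+\Big(\frac14-\frac3{4L}\Big)\delta_{-Lv}$$

has mean $v$. With $b=\psi(v,Lv)$, inequality (14) gives

$$-\tfrac12\psi(v,v)+\frac{3b}{2L}-\frac\lambda2b^2\ge-\lambda.$$

Maximizing over $b$ shows that $\psi(v,v)\le2\lambda+9/(4\lambda L^2)<5\lambda$. This proves (20).

For each integer $i$ with $193\varepsilon\le2^i\le386d\varepsilon$, define $t_i$ and $v_i$ as before. Select the first $i$ with $\psi(v_i,v_i)\ge5\lambda$.

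By (9), some $i^*$ has $193\varepsilon\le\|t_{i^*}c\|<386\varepsilon$. All $v_i$ with $i\le i^*$ lie in $\mathcal G$, since $387\varepsilon\le1$. The index $i^*$ passes the test by (20). Hence the selected index is at most $i^*$, and the outputs at later indices are irrelevant. The second implication of (20) then gives

$$\tfrac{31}{32}\lambda\le t_i\|c\|<386\varepsilon.$$

Therefore $386\varepsilon/t_i$ lies between $\|c\|$ and $399\alpha\|c\|$. Return this number, with the constant rounded up slightly to a rational. □

### B.5 Proof of Corollary 3

Statement 1 implies statement 2 by Theorem 1, since (5) uses parallel calls and elementary arithmetic. Statement 2 implies statement 3 by taking $k=1$ and a sufficiently large polynomial $n$. Statement 3 implies statement 1 by Theorem 2(a), with the advice wired into the circuit. All stored examples have polynomial bit length.

The solver in Theorem 2(a) uses at most $2dM$ label sequences, all fixed in advance. The values of any polynomial-length function on these sequences can be added to the advice. This proves the final claim. □

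### B.6 Proofs for Section 4

**Proof of Proposition 4.**

*Any set.* John's theorem (1948) gives an ellipsoid $E=\{W^{1/2}u:\|u\|_2\le1\}$ with $E\subseteq K\subseteq\sqrt d\,E$. Take $a(c)=Wc/\sqrt{c^\top Wc}$ for $c\neq0$.

*Relaxations.* Let $P\supseteq\mathcal Z$ be the relaxation. The width assumption means that $P-P\subseteq\alpha K$. Subtract a minimizer over $P$ from a maximizer, and divide by $\alpha$.

*Knapsack and packing.* Both sets are closed under lowering coordinates to zero. Hence $\|c\|$ is the sum of the maximum values for the positive and negative parts of $c$. It suffices to approximate both maxima, on their respective supports, and subtract the solutions. For packing LPs, Luby & Nisan (1993) give a constant-factor approximation in polylogarithmic depth.

For knapsack, discard items that do not fit alone and write the constraints as $Az\le\mathbf 1$. Give item $i$ the size $\omega_i=\max_lA_{li}\le1$. Every feasible set has total size at most $r$, and every set of total size at most $1$ is feasible. Sort the items by value per unit size. The better of the greedy prefix and the first rejected item attains half the fractional optimum at capacity $1$. That is at least a $1/(2r)$ fraction of the true optimum.

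*Facility location.* Suppose there are at least two facilities, with opening costs $\phi_i$ and assignment costs $\gamma_{ij}$. Put

$$F=\sum_i|\phi_i|,\qquad G=\sum_j\big(\max_i\gamma_{ij}-\min_i\gamma_{ij}\big).$$

The width is at most $F+G$. Opening all facilities and comparing the worst and best assignments attains $G$. Alternatively, assign every customer to a facility with smallest $|\phi_i|$, and switch each other facility according to the sign of its cost. This attains at least $F/2$. The better of the two attains $(F+G)/3$.

*Traveling salesman.* Monnot (2002) finds in polynomial time a tour whose cost exceeds the minimum by at most one third of the width. Adding a constant to all edges does not affect this guarantee, so it holds for signed costs. Apply it to $-c$ and to $c$, and subtract the tours. □

**Proof of Proposition 5.** Here the width is the $\ell_1$ norm. For the loss (8), put $W=[\mu\nabla^2R(z_\mu(0))]^{-1}$. The first-order condition gives $z_\mu(c')=z_\mu(0)-Wc'+o(\|c'\|)$ and $\nabla R(z_\mu(0))=0$. For fixed $v$ and $\gamma\to0$, it follows that

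$$\ell(-\gamma v,c)-\ell(\gamma v,c)=2\gamma\,c^\top(Wv+o(1))+o(\gamma^2), \tag{21}$$

where the error terms do not depend on $c$. For the least-squares loss $\frac12(c-c')^\top W(c-c')$, the same identity holds with no error terms.

Rescale the loss so that the largest diagonal entry of $W$ is $W_{jj}=1$. Averaging over signs shows that some $\xi\in\{\pm1\}^d$ has $\xi^\top W\xi\le\operatorname{tr}W\le d$. Replacing $\xi$ by $-\xi$ if needed, assume $(W\xi)_j\ge0$. Put $v=\xi/d+e_j/\sqrt d$. Then

$$v^\top Wv\le4/d,\qquad(Wv)_j\ge1/\sqrt d,\qquad\|v\|_1\ge1/2.$$

Take the two constant models $\pm\gamma v$, where $\gamma=\sqrt{d/n}/8$. Let the label be $\gamma v\pm e_j/2$ with a uniform sign. For large $n$, models and labels lie in $B$.

Sum (21) over the sample and divide by $2\gamma\sqrt n$. The result converges in distribution to

$$\tfrac{\sqrt d}{8}\,v^\top Wv+\tfrac12(Wv)_j\,\mathcal N(0,1).$$

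The mean is at most one standard deviation. The wrong model is thus selected with limiting probability at least $\Phi(-1)>0.158$, and its regret is at least $\gamma/2$. Since $0.158/16>1/110$, the claim follows. □

**Proof of Corollary 6.** For formula length $\ell$, choose a prime $p$ between $\lceil\ell^{2/\delta}\rceil$ and twice that number, and put $d=p^2$. Regard the bits of a formula $\varphi$ as the coefficients of a polynomial over $\mathbb F_p$ of degree less than $\ell$. Let $w_\varphi\in\{0,1\}^d$ indicate its graph. Each $w_\varphi$ has $p$ ones, and two distinct such vectors share fewer than $\ell$. Define

$$\mathcal Z=\{0,e_1,\dots,e_d\}\cup\{w_\varphi:\varphi\text{ is satisfiable}\},$$

with the standard unit vectors. Membership is in $\mathsf{NP}$, so $\mathcal Z$ is a projection of a polynomial-size binary program.

The width of $w_\varphi$ is $p$ if $\varphi$ is satisfiable and at most $\ell$ otherwise. The ratio is at least $d^{1/2-\delta/4}$.

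Suppose the stated trainers exist. Adding unused examples, take $n=\lceil d^{1-\delta}k/\varepsilon^2\rceil$. Then $\alpha=\varepsilon\sqrt{n/k}$ lies in $[1,2d^{1/2-\delta/2}]$. For large $d$, the factor $400\alpha$ is smaller than the ratio above. Theorem 2(b) then gives polynomial-size circuits for satisfiability. □

**Proof of Corollary 7.** We use the following consequence of the main approximation result of Kalai et al. (2016). Every language in $\mathsf P$ has a polylogarithmic-space reduction to maximizing a nonnegative objective over a polytope $\{z:Az\le b\}$ in the nonnegative orthant. The polytope depends only on the input length $\ell$ and has quasi-polynomial description length. The optimal values of yes-instances and no-instances are separated by a factor of at least $\ell$.

Take $\mathcal Z=\{(z,t):Az\le tb,\ 0\le t\le1\}$, and assign cost zero to $t$. Since $\mathcal Z$ contains the origin and the objective is nonnegative, the width equals the original optimum.

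For large $\ell$, we have $400\alpha\le\operatorname{polylog}\ell<\ell$. The stated trainers and Theorem 2(b) would therefore decide the language. The reduction and the resulting width estimator both have circuits of quasi-polynomial size and polylogarithmic depth, contradicting the assumption. □
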